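# Privacy Limits of Secret Integer Weights in Distributed Stochastic Optimization with Homomorphic Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Paillier-based distributed optimization, an agent hides its state from a neighbor by multiplying their encrypted state difference by a secret weight. Both factors are integers, and we determine how much such a product can hide. A reused weight is recovered by a greatest common divisor. A fresh weight with polylog($M$) bits hides only $\Theta((\ln\ln M)^2)$ of the $\ln M$ nats in a difference uniform on $\{1,\dots,M\}$, even when its law is optimal. We find the sharp asymptotics for all weight lengths from $\ln M$ to $M$. Making all these differences indistinguishable up to total variation $\epsilon$ takes a weight of $(8/9+o(1))M/\epsilon$ nats, which is exponential in the word length. With a small encrypted offset, the optimal length falls to $(1/2+o(1))(\ln M)/\epsilon$, and the resulting algorithm still converges almost surely.

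## 1. Introduction

In distributed stochastic optimization, agents minimize a sum of private costs by combining noisy gradient steps with averaging over a network. The states they exchange carry information about local gradients, from which training data can be reconstructed (Zhu et al., 2019). An agent should therefore be able to average with a neighbor without learning that neighbor's state.

Ruan et al. (2019) designed a protocol for this purpose. Using Paillier encryption, an agent obtains only its difference from a neighbor multiplied by a weight that the neighbor keeps secret. Zhang et al. (2019) applied the protocol to optimization. Zhou et al. (2026) extended it to stochastic gradients, with random stepsizes and an attenuation factor of the kind used by Wang and Nedić (2024). To control rounding errors, they place each secret weight exactly on the quantization grid.

This last choice makes it explicit that the decrypted value is a product $VD$ of two integers, the weight and the difference. The usual privacy argument says that another difference $D'$ would give the same message under the weight $VD/D'$. That is a valid real weight, but it is rarely an integer. We therefore ask: *how much of a difference can a secret integer weight hide, and how long must the weight be to hide all of it?*

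Earlier work gives partial answers. For independent uniform factors in $\{1,\dots,M\}$, Pippenger (2005) placed the information lost in multiplication between about $0.086\ln\ln M$ and $2\ln\ln M$ nats. For arbitrary laws on that range he proved the bound $O(\ln M/\ln\ln M)$. These results leave open whether a well-designed weight, much longer than the data, could hide everything. In secure comparison, factoring attacks on products are known and are countered by an additive offset (Kerschbaum and Terzidis, 2006). The leakage of such blinding has been studied by Wibmer et al. (2010) and Bianchi et al. (2011). To our knowledge, the optimum over all weight laws has not been determined.

Our main results determine this optimum, on average (Theorem 4) and in the worst case (Theorem 5). We also show that the constant in Pippenger's problem is $2\ln2-1$, and that a longer uniform weight does not change it (Theorem 3). For the fixed weights of Zhou et al., the random rounding itself guarantees that a neighbor recovers the weight (Theorem 1). Finally, we give an algorithm with offsets that converges almost surely (Theorem 2) and whose weights are asymptotically as short as possible (Theorem 6).

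**Notations:** We write $[M]=\{1,\dots,M\}$ and $\kappa=\ln\ln M$. The letters $p,q$ denote primes, $\nu_p(y)$ is the exponent of $p$ in $y$, and $\vartheta(x)=\sum_{p\le x}\ln p$. Entropy $H$ and mutual information $I$ are in nats. $\mathrm{TV}$ is the total variation distance between the laws of two random variables, and $x_+=\max\{x,0\}$. Constants in $O(\cdot)$ and $\ll$ are absolute, and $M$ is large in asymptotic statements.

## 2. Preliminaries

### 2.1 Problem Formulation

Agents $1,\dots,n$ minimize $F(\mathbf x)=\frac1n\sum_i f_i(\mathbf x)$ over $\mathbb R^d$. Agent $i$ has neighbor set $\mathcal N_i$. At iteration $k$ it has a state $\mathbf x_i^k$, a stochastic gradient $\mathbf g_i^k$, and a random stepsize $\lambda_{il}^k$ for each coordinate $l$. Let $\mathcal F^k$ be the history before iteration $k$.

**Assumption 1.** The graph is undirected and connected. $F$ is convex and has a minimizer, and every $\nabla f_i$ is Lipschitz.

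**Assumption 2.** Given $\mathcal F^k$, the gradient $\mathbf g_i^k$ has mean $\nabla f_i(\mathbf x_i^k)$ and uniformly bounded variance, and $\lambda_{il}^k$ has deterministic mean $\lambda_i^k\ge0$ and variance $(\sigma_i^k)^2$. The gradients, stepsizes, coordinate roundings and masks drawn at iteration $k$ are conditionally independent.

### 2.2 Paillier-Encrypted Interaction

Fix a precision $\delta>0$. The quantizer $Q(x)$ rounds $x/\delta$ at random to an adjacent integer, so that $\mathbb E[\delta Q(x)]=x$. Put $D_{ijl}^k=Q(x_{jl}^k)-Q(x_{il}^k)$.

Paillier (1999) encryption under agent $i$'s key satisfies $\mathrm{Enc}_i(a)\mathrm{Enc}_i(b)=\mathrm{Enc}_i(a+b)$. After receiving $\mathrm{Enc}_i(-Q(x_{il}^k))$, agent $j$ can thus choose integers $V,R$ and return a fresh encryption of
$$Y_{ijl}^k=VD_{ijl}^k+R. \tag{1}$$
Agent $i$ decrypts it. As in Zhou et al. (2026), we assume that plaintexts do not overflow the modulus.

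In their algorithm $R=0$, and $V=V_{j\to i}\in[\lfloor1/\delta\rfloor]$ is drawn once. With $w_{ij}=\delta^2V_{i\to j}V_{j\to i}$ and an attenuation factor $\gamma^k>0$, the update is
$$x_{il}^{k+1}=x_{il}^k+\gamma^k\delta\sum_{j\in\mathcal N_i}w_{ij}D_{ijl}^k-\lambda_{il}^kg_{il}^k. \tag{2}$$

### 2.3 Facts about Primes

We use the prime number theorem and Mertens' estimates
$$\sum_{p\le x}\frac{\ln p}{p}=\ln x+O(1),\qquad \sum_{p\le x}\frac1p=\ln\ln x+c_0+O\Big(\frac1{\ln x}\Big). \tag{3}$$
Every multiplicative function $0\le\phi\le1$ satisfies, for $x\ge1$,
$$\sum_{a\le x}\phi(a)\ll\frac{x}{\ln 2x}\exp\Big(\sum_{p\le x}\frac{\phi(p)}p\Big) \tag{4}$$
(Hall and Tenenbaum, 1988, Chapter 0). If $D$ is uniform on $[M]$, then $\mathbb E\nu_p(D)\le\sum_{t\ge1}p^{-t}=1/(p-1)$.

## 3. The Proposed Algorithm and Performance Analyses

### 3.1 Privacy-Preserving Algorithm Design

We begin with the vulnerability of a fixed weight $V$. List the scalars that $i$ decrypts from $j$ as $Y_t=VD_t$, $t\ge1$, ordered by iteration and then by coordinate. If message $t$ concerns $x_{il}^k$, let $u_t$ be the distance from $x_{il}^k/\delta$ to $\mathbb Z$. Agent $i$ can compute both
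$$S_t=u_1+\dots+u_t\quad\text{and}\quad G_t=\gcd(Y_1,\dots,Y_t).$$
Taking a gcd is a folklore attack. The next result shows that it succeeds here without any distributional assumption on the states.

**Theorem 1.** Run (2) under Assumption 2, with any law for $V$. For all $M\ge2$ and $s>0$,
$$\mathbb P\big(\exists t:\ S_t\ge s,\ \max_{\tau\le t}|D_\tau|\le M,\ G_t\ne V\big)\le Me^{-s}. \tag{5}$$
Almost surely, if $\mathbf x_i^k$ converges to a point outside $\delta\mathbb Z^d$, then $G_t=V$ for all large $t$. Agent $i$ then recovers $Q(\mathbf x_j^k)$ for every $k\ge0$.

*Proof.* Condition on the past and on agent $j$'s current rounding. If $u_t>0$, then $D_t$ takes two consecutive values, each with probability at least $u_t$. A prime $p$ thus divides $D_t$ with conditional probability at most $1-u_t\le e^{-u_t}$. Hence
$$e^{S_t}\,\mathbf 1\{p\text{ divides }D_1,\dots,D_t\}$$
is a nonnegative supermartingale starting at $1$. It reaches $e^s$ with probability at most $e^{-s}$. The event in (5) forces this for some $p\le M$, which proves (5).

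Convergence to a point outside $\delta\mathbb Z^d$ gives $S_t\to\infty$. Each supermartingale is almost surely bounded, so every prime fails to divide some $D_t$. In particular, some $D_t$ is nonzero, and its finitely many prime factors are all eventually excluded from the gcd. Finally, $Q(x_{jl}^k)=Y_t/V+Q(x_{il}^k)$. ∎

The proof of (5) also applies within one iteration when a weight is shared by the $d$ coordinates. Weights should therefore be fresh for every scalar. Section 3.3 shows that even this is insufficient when $R=0$. We therefore borrow the offset used in secure comparison. For an integer $\rho\ge1$ and a real $\Gamma>0$, draw independently
$$U\sim\mathrm{Unif}[0,\Gamma],\quad R\sim\mathrm{Unif}\{-\rho,\dots,\rho\},\quad\text{and set}\quad V=\lceil(\rho+1)e^U\rceil. \tag{6}$$

**Algorithm 1.** The public parameters are $\rho$, $\Gamma$, $\gamma^k$, and edge weights $w_{ij}=w_{ji}>0$. At iteration $k$, for each agent $i$ and coordinate $l$:

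1. Agent $i$ sends $\mathrm{Enc}_i(-Q(x_{il}^k))$ to its neighbors.
2. Each neighbor $j$ draws a fresh pair $(V,R)$ from (6) and returns an encryption of (1).
3. Agent $i$ decrypts and updates
$$x_{il}^{k+1}=x_{il}^k+\frac{\gamma^k\delta}{\mathbb EV}\sum_{j\in\mathcal N_i}w_{ij}Y_{ijl}^k-\lambda_{il}^kg_{il}^k .$$

**Remark 1.** The number of ciphertexts is the same as for (2). The coupling is now symmetric only in expectation, and $\gamma^k$ absorbs the resulting noise.

### 3.2 Convergence Analysis

Define
$$\bar\lambda^k=\frac1n\sum_i\lambda_i^k,\qquad \chi^k=\max_i|\lambda_i^k-\bar\lambda^k|,\qquad \theta^k=\max_i\big((\lambda_i^k)^2+(\sigma_i^k)^2\big).$$
The stepsize conditions of Zhou et al. (2026) can be written as
$$\sum_k\bar\lambda^k=\sum_k\gamma^k=\infty,\qquad\sum_k\Big((\gamma^k)^2+\frac{\theta^k}{\gamma^k}+\chi^k\Big)<\infty. \tag{7}$$
Let $\mathbf x^k$ stack the states and let $\bar{\mathbf x}^k$ be their average. For a minimizer $\mathbf x^*$, put
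$$\mathbf z^k=\mathbf x^k-\mathbf 1\otimes\mathbf x^*,\qquad \mathbf z_\perp^k=\mathbf x^k-\mathbf 1\otimes\bar{\mathbf x}^k,\qquad \mathcal L^k=1+\|\mathbf z^k\|^2.$$
Let $\mu>0$ be the smallest nonzero eigenvalue of the graph Laplacian with weights $w_{ij}$.

**Lemma 1.** Under Assumptions 1 and 2 and (7), Algorithm 1 satisfies
$$\mathbb E[\mathcal L^{k+1}\mid\mathcal F^k]\le(1+a^k)\mathcal L^k-\mu\gamma^k\|\mathbf z_\perp^k\|^2-2n\bar\lambda^k\big(F(\bar{\mathbf x}^k)-F(\mathbf x^*)\big)$$
for a deterministic summable sequence $a^k\ge0$.

*Proof.* Let $C$ denote constants independent of $k$, let $\nabla f$ stack the local gradients, and put $\Delta=\mathbf x^{k+1}-\mathbf x^k$. The conditional mean of $\delta Y_{ijl}^k/\mathbb EV$ is $x_{jl}^k-x_{il}^k$. Moreover, $V$ and $R$ are bounded, $|\delta D_{ijl}^k|\le|x_{jl}^k-x_{il}^k|+2\delta$, and $\|\nabla f(\mathbf x^k)\|^2\le C\mathcal L^k$. Thus
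$$\mathbb E[\|\Delta\|^2\mid\mathcal F^k]\le C\big((\gamma^k)^2+\theta^k\big)\mathcal L^k,$$
$$\mathbb E[\langle\mathbf z^k,\Delta\rangle\mid\mathcal F^k]\le-\mu\gamma^k\|\mathbf z^k_\perp\|^2-\bar\lambda^k\langle\mathbf z^k,\nabla f(\mathbf x^k)\rangle+C\chi^k\mathcal L^k.$$
Write $\mathbf z^k=\mathbf z_\perp^k+\mathbf 1\otimes(\bar{\mathbf x}^k-\mathbf x^*)$. Lipschitz continuity and convexity of $F$ give
$$\langle\mathbf z^k,\nabla f(\mathbf x^k)\rangle\ge n\big(F(\bar{\mathbf x}^k)-F(\mathbf x^*)\big)-C\|\mathbf z_\perp^k\|\sqrt{\mathcal L^k}.$$
Also,
$$2C\bar\lambda^k\|\mathbf z_\perp^k\|\sqrt{\mathcal L^k}\le\mu\gamma^k\|\mathbf z_\perp^k\|^2+\frac{C^2\theta^k}{\mu\gamma^k}\mathcal L^k.$$
Expanding $\|\mathbf z^k+\Delta\|^2$ proves the claim with $a^k=C((\gamma^k)^2+\theta^k+\theta^k/\gamma^k+\chi^k)$. This is summable by (7), since $\gamma^k$ is bounded. ∎

**Theorem 2.** Under Assumptions 1 and 2 and (7), all states of Algorithm 1 converge almost surely to a common minimizer of $F$.

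*Proof.* The theorem of Robbins and Siegmund (1971) concerns nonnegative adapted sequences with $\mathbb E[\mathcal L^{k+1}\mid\mathcal F^k]\le(1+a^k)\mathcal L^k-b^k$ and $\sum a^k<\infty$. It states that almost surely $\mathcal L^k$ converges and $\sum b^k<\infty$.

Apply it to Lemma 1 for a countable dense set of minimizers. Almost surely, $\|\mathbf x^k-\mathbf 1\otimes\mathbf x^*\|$ then converges for every minimizer $\mathbf x^*$. Since $\bar\lambda^k\le\min\{\gamma^k,\bar\lambda^k\}+\theta^k/\gamma^k$, we have $\sum_k\min\{\gamma^k,\bar\lambda^k\}=\infty$. Hence $\|\mathbf z_\perp^k\|^2+F(\bar{\mathbf x}^k)-\min F\to0$ along a subsequence. The bounded sequence $\mathbf x^k$ therefore has a cluster point $\mathbf 1\otimes\mathbf x^\circ$ with $\mathbf x^\circ$ a minimizer. The distance to this point converges, so it converges to zero. ∎

The proof also covers (2) after conditioning on the weights, which is the case treated by Zhou et al. Thus Theorem 1 applies to their algorithm whenever no minimizer lies on the grid.

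### 3.3 Privacy Analysis

The adversary is the honest-but-curious neighbor that decrypts one message (1). A positive weight reveals the sign of the difference, so we study positive differences.

**Definition 1.** A *mask* is a random pair of integers $(V,R)$ with $|R|<V$, independent of the difference. It is *pure* if $R=0$. Its *length* is $\mathbb E\ln V$. It is *$\epsilon$-hiding* on $[M]$ if
$$\mathrm{TV}(Va+R,\ Va'+R)\le\epsilon\quad\text{for all }a,a'\in[M].$$
Let $B_{\rm pure}(M,\epsilon)$ and $B_{\rm aff}(M,\epsilon)$ be the infimal lengths of pure and of general $\epsilon$-hiding masks.

The condition $|R|<V$ says exactly that the sign of every nonzero difference is preserved.

**Definition 2.** For $D$ uniform on $[M]$, let $\mathcal H(M,B)$ be the supremum of $H(D\mid VD)$ over pure masks of length at most $B$.

Complete privacy would mean $H(D\mid VD)=\ln M$. We need two lemmas. Sums and products over primes are over $p\le M$ unless stated otherwise.

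**Lemma 2.** Let $D$ be uniform on $[M]$, let $V$ be a pure mask, and put $Y=VD$. Write $X_p=\nu_p(D)$, $Z_p=\nu_p(V)$ and $h_p=H(X_p\mid X_p+Z_p)$.

(a) We have $H(D\mid Y)\le\sum_ph_p$, and for every $s>0$,
$$h_p\le\frac{\ln(1+s)}{p-1}+\frac{\mathbb P(p\text{ divides }Y)}{s}.$$

(b) If $V=\prod_pp^{Z_p}$ with independent $Z_p$ of finite entropy, then $H(D\mid Y)\ge\sum_ph_p-\kappa-O(1)$.

(c) If $\mathbb P(Z_p=z)=(1-r)r^z$ for $z\ge0$, where $0<r<1$, then $h_p\ge\mathbb P(X_p=1)\ln(pr/2)$.

*Proof.* (a) The $X_p$ determine $D$, and $Y$ determines each $X_p+Z_p$. This gives the first claim. For the second, bound $h_p$ by a cross-entropy. When $X_p+Z_p=0$, use the point mass at $0$. Otherwise use the law $x\mapsto s(1+s)^{-x-1}$. This yields
$$h_p\le\mathbb EX_p\ln(1+s)+\mathbb P(p\text{ divides }Y)\ln(1+1/s).$$

(b) We have $H(Y)\le\sum_pH(X_p+Z_p)$ and $H(Y\mid D)=\sum_pH(Z_p)$. Hence $I(D;Y)\le\sum_p(H(X_p)-h_p)$. The geometric law in (a) with $s=p-1$ gives $H(X_p)\le(1+\ln p)/(p-1)$. By (3), $\sum_pH(X_p)\le\ln M+\kappa+O(1)$. Now use $H(D\mid Y)=\ln M-I(D;Y)$.

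(c) Since $\mathbb P(X_p=0)\ge1/2$, for every $y\ge1$ we have
$$\mathbb P(X_p=1\mid X_p+Z_p=y)\le\frac{\mathbb P(X_p=1)\,r^{y-1}}{\mathbb P(X_p=0)\,r^y}\le\frac2{pr}.$$
Keep only the terms with $X_p=1$ in the definition of $h_p$. ∎

**Lemma 3.** (a) A nonnegative integer random variable whose atoms are at most $\epsilon$ has mean at least $(1/\epsilon-1)/2$.

(b) A probability density $\varphi$ on $[0,\infty)$ with mean $m$ satisfies $\int\varphi^2\ge4/(9m)$.

*Proof.* (a) Add an independent uniform variable on $[0,1)$. The sum has density at most $\epsilon$, so its mean is at least $\int_0^\infty(1-\epsilon x)_+dx=1/(2\epsilon)$.

(b) This is a classical moment–entropy inequality. By Cauchy–Schwarz,
$$2m\le\int(3m-x)_+\varphi(x)\,dx\le\Big(9m^3\int\varphi^2\Big)^{1/2}.\qquad∎$$

We first consider a weight drawn uniformly from the grid, which corresponds to $N=\lfloor1/\delta\rfloor$ below.

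**Theorem 3.** Let $D$ and $V$ be independent and uniform on $[M]$ and $[N]$. Uniformly in $N\ge M$,
$$(2\ln2-1)\kappa-O(1)\le H(D\mid VD)\le(2\ln2-1)\kappa+\ln\kappa+O(1).$$

*Proof.* Put $Y=VD$. Let $\omega(y)$ and $\Omega(y)$ count the prime factors $p\le M$ of $y$, without and with multiplicity. Since $\mathbb P(p\text{ divides }Y)\ge2/p-2/M-1/p^2$, we have
$$2\kappa-O(1)\le\mathbb E\omega(Y)\le\mathbb E\Omega(Y)\le2\kappa+O(1).$$

Counting squarefree divisors gives
$$\sum_{y\le MN}2^{\omega(y)}\le MN\prod_p(1+1/p)\ll MN\ln M.$$
The cross-entropy with the law proportional to $2^{\omega(y)}$ on $[MN]$ therefore yields $H(Y)\le\ln(MN)+\kappa-2\kappa\ln2+O(1)$. The lower bound follows from $H(D\mid Y)=\ln(MN)-H(Y)$.

For the upper bound we use a weighted count familiar from the multiplication table problem (Hall and Tenenbaum, 1988; Ford, 2018). Let $\psi(y)$ count the pairs $(a,v)\in[M]\times[N]$ with $av=y$. The function $\phi=2^{-\Omega}$ is completely multiplicative. By Jensen's inequality,
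$$H(D\mid Y)=\mathbb E\ln\psi(Y)\le\ln\mathbb E[\psi(Y)\phi(Y)]+2\kappa\ln2+O(1). \tag{8}$$
By (4), $\Phi(x)=\sum_{a\le x}\phi(a)\ll x/\sqrt{\ln(2\min\{x,M\})}$.

Every solution of $av=a'v'$ has the form $(a,a',v,v')=(gs,gt,ht,hs)$. By symmetry we may take $t\le s$ at the cost of a factor $2$. Thus
$$\mathbb E[\psi(Y)\phi(Y)]\le\frac2{MN}\sum_{s\le M}\phi(s)\Phi(s)\Phi(M/s)\Phi(N/s)\ll\sum_{s\le M}\frac{\phi(s)}{s\sqrt{\ln2s}\,\ln(2M/s)}.$$
Put $J=\lfloor\log_2M\rfloor+1$. For $1\le u\le J$, the block $2^{u-1}\le s<2^u$ contributes $O(1/(u(J+1-u)))$. The total is $O((\ln J)/J)=O(\kappa e^{-\kappa})$. Substitute this into (8). ∎

A weight with carefully chosen prime factors does better. The next theorem determines by how much.

**Theorem 4.** Uniformly for $\ln M\le B\le M$, with $\beta=\ln(B/\kappa)$,
$$\mathcal H(M,B)=\beta(1+\kappa-\ln\beta)-\tfrac12\big(\kappa^2-\ln^2\beta\big)+O(\kappa). \tag{9}$$
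The same formula holds under the stronger constraint $V\le e^B$. In particular, for fixed $c\ge1$ and $0<\alpha\le1$,
$$\mathcal H\big(M,(\ln M)^c\big)\sim\big(c-\tfrac12\big)(\ln\ln M)^2,\qquad \mathcal H(M,M^\alpha)\sim\alpha\Big(1+\ln\frac1\alpha\Big)\ln M.$$

*Proof.* Put
$$A=B/\kappa,\qquad s_p=\min\Big\{p,\frac A{\ln p}\Big\},\qquad \Sigma=\sum_p\frac{\ln(1+s_p)}p.$$
We prove that $\mathcal H(M,B)=\Sigma+O(\kappa)$ and then evaluate $\Sigma$.

*(1) Upper bound.* Apply Lemma 2(a) with $s=s_p$. The first terms sum to $\Sigma+O(1)$. Since $1/s_p\le1/p+(\ln p)/A$, the second terms sum to at most
$$\sum_p\frac1p+\frac{\mathbb E\ln Y}A\le\kappa+O(1)+\frac{2B}A=O(\kappa).$$

*(2) Lower bound.* Let $r_p=s_p/(12p)$ if $\ln p\le A/3$, and let $r_p=0$ otherwise. Take $V=\prod_pp^{Z_p}$, where the $Z_p$ are independent and $\mathbb P(Z_p=z)=(1-r_p)r_p^z$. Then
$$h_p\ge\mathbb P(X_p=1)\ln\frac{1+s_p}{48}.$$
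When $r_p>0$, this follows from Lemma 2(c) and $s_p\ge1$. When $r_p=0$, we have $s_p<3$ and the right side is nonpositive. Since $1/p-1/p^2-1/M\le\mathbb P(X_p=1)\le1/p$, Lemma 2(b) gives $H(D\mid VD)\ge\Sigma-O(\kappa)$.

It remains to enforce $V\le e^B$. If $r_p>0$, then $u=p^{3/A}\le e$ and $r_p\le1/12$, so
$$\mathbb Eu^{Z_p}=1+\frac{r_p(u-1)}{1-r_pu}\le1+4r_p\ln u\le1+\frac1p.$$
Hence $\mathbb EV^{3/A}=O(e^\kappa)$, and Markov's inequality gives $\mathbb P(V>e^B)=O(e^{-2\kappa})$. Let $V'$ have the law of $V$ conditioned on $V\le e^B$. Conditioning on the indicator of this event gives
$$H(D\mid VD)\le\ln2+H(D\mid V'D)+O(e^{-2\kappa})\ln M.$$
Thus $H(D\mid V'D)\ge\Sigma-O(\kappa)$.

*(3) Evaluation.* Note that $\kappa-\ln\kappa\le\beta\le\ln M$. For $p\le A/\beta$ we have $s_p=p$. For $A/\beta<p\le A$ we have $\max\{1,p/\beta\}\le s_p\le p$, and the reciprocals of these primes sum to $O(1)$. By (3), the primes $p\le A$ contribute $\beta+O(\kappa)$ to $\Sigma$.

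For $p>A$ we have $s_p=A/\ln p$. Hence $\ln(1+s_p)=\beta-\ln\ln p+O(1)$ unless $\ln p>A$. For those exceptional primes, the error and the sum of reciprocals are both $O(\ln\kappa)$, because $A\ge(\ln M)/\kappa$. Partial summation with (3) now gives
$$\Sigma=\beta+\int_\beta^{\ln M}(\beta-\ln t)\frac{dt}t+O(\kappa),$$
which is (9). ∎

**Remark 2.** A weight of length polynomial in the word length thus hides a vanishing fraction of the difference. To hide half of it, one needs $B=M^{\alpha+o(1)}$ with $\alpha\approx0.187$. The first conclusion does not require exact uniformity. A law on $[M]$ with atoms at most $C/M$ is a component of weight $1/C$ of the uniform law, so its conditional entropy is at most $C\,\mathcal H(M,B)$.

We now turn to the worst case.

**Theorem 5.** For all $M\ge2$ and $0<\epsilon<1$,
$$B_{\rm pure}(M,\epsilon)\ge\tfrac12(1/\epsilon-1)\,\vartheta(M). \tag{10}$$
This holds even if only consecutive differences must be indistinguishable. As $M\to\infty$ and $\epsilon\to0$, at any relative rate,
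$$B_{\rm pure}(M,\epsilon)=\Big(\frac89+o(1)\Big)\frac M\epsilon.$$

*Proof.* Let $V$ be $\epsilon$-hiding and put $Z_p=\nu_p(V)$. Test $Vp$ against $V(p-1)$ with the event $\{y:\nu_p(y)>t\}$. This gives $\mathbb P(Z_p=t)\le\epsilon$ for every integer $t$. Lemma 3(a) and $\ln V\ge\sum_pZ_p\ln p$ prove (10).

*(1) Sharp lower bound.* For $p\ne q$, test $Vp$ against $Vq$ with the event $\{y:\nu_p(y)-\nu_q(y)>t\}$. This gives
$$\mathbb P\big(Z_p-Z_q\in\{t,t+1\}\big)\le\epsilon\qquad(t\in\mathbb Z).$$
Let $K$ be a positive even integer. Every window of $K$ consecutive integers then contains $Z_p-Z_q$ with probability at most $K\epsilon/2$. On the integers, $(K-|z|)_+$ is a sum of $K$ indicators of such windows. Therefore
$$\mathbb E(K-|Z_p-Z_q|)_+\le K^2\epsilon/2. \tag{11}$$

Let $\mathcal P$ be the set of primes in $(M/\ln M,M]$. Put $m=|\mathcal P|$ and $\bar Z=\frac1m\sum_{p\in\mathcal P}Z_p$. The random density
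$$\varphi=\frac1{mK}\sum_{p\in\mathcal P}\mathbf 1_{[Z_p,Z_p+K)}$$
has mean $\bar Z+K/2$. Jensen's inequality, Lemma 3(b) and (11) give
$$\frac4{9(\mathbb E\bar Z+K/2)}\le\mathbb E\int\varphi^2=\frac1{m^2K^2}\sum_{p,q\in\mathcal P}\mathbb E(K-|Z_p-Z_q|)_+\le\frac\epsilon2+\frac1{mK}.$$
Choosing $K=2\lceil1/(\epsilon\sqrt m)\rceil$ yields
$$\mathbb E\bar Z\ge\frac1\epsilon\Big(\frac89-\frac2{\sqrt m}\Big)-1.$$
The lower bound follows because $\ln V\ge m\bar Z\ln(M/\ln M)$ and $m\ln(M/\ln M)\sim M$.

*(2) Construction.* We take independent exponents $Z_p$, as in the standard Følner boxes of $(\mathbb N,\times)$ (see Bergelson et al., 2020), but change their law at large primes. Put
$$\eta=\frac1{\ln M},\qquad J=\Big\lceil\frac8{3(1-\eta)\epsilon}\Big\rceil,\qquad J'=\Big\lceil\frac{2\log_2M}{\eta\epsilon}\Big\rceil.$$
For $p\le\sqrt M$, let $Z_p$ be uniform on $\{0,\dots,J'-1\}$. For $\sqrt M<p\le M$, give $Z_p$ the triangular law
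$$\zeta(z)=\frac{2(J-z)}{J(J+1)},\qquad 0\le z<J,$$
whose mean is $(J-1)/3$. The length of $V=\prod_pp^{Z_p}$ is at most
$$\frac{J-1}3\vartheta(M)+\frac{J'}2\vartheta(\sqrt M)=\Big(\frac89+o(1)\Big)\frac M\epsilon.$$

Fix $a,a'\in[M]$. Total variation is subadditive over independent coordinates. The small primes contribute at most $\sum_p|\nu_p(a)-\nu_p(a')|/J'\le\eta\epsilon$.

Each of $a,a'$ has at most one prime factor above $\sqrt M$, counted with multiplicity. If neither has one, or both have the same one, the large primes contribute zero. If exactly one has one, they contribute $\zeta(0)=2/(J+1)\le8/(3J)$.

Otherwise we compare $(Z_p+1,Z_q)$ with $(Z_p,Z_q+1)$. On the line with coordinate sum $s+1$, the two mass functions are $z\mapsto\zeta(z)\zeta(s-z)$ and its unit shift. This sequence is symmetric and log-concave. Half the $\ell^1$ distance to its shift therefore equals its maximum, $\zeta(\lfloor s/2\rfloor)\zeta(\lceil s/2\rceil)$. Summing over $s$ gives
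$$\sum_z\big(\zeta(z)^2+\zeta(z)\zeta(z+1)\big)\le2\sum_z\zeta(z)^2=\frac{4(2J+1)}{3J(J+1)}\le\frac8{3J}.$$
Since $8/(3J)\le(1-\eta)\epsilon$, the mask is $\epsilon$-hiding. ∎

An offset removes the exponential cost.

**Theorem 6.** The mask (6) is $\big((\ln M)/\Gamma+M/\rho\big)$-hiding on $[M]$ and has length at most $\Gamma/2+\ln(2\rho+2)$. As $M\to\infty$ and $\epsilon\to0$,
$$B_{\rm aff}(M,\epsilon)=\Big(\frac12+o(1)\Big)\frac{\ln M}\epsilon,$$
and masks of the form (6) attain this asymptotic length.

*Proof.* Put $T=(\rho+1)e^U$. Then $|R|<V\le2T$, which gives the length bound. For $a\in[M]$ we have $0\le Va-\lceil Ta\rceil\le M$. Conditioning on $T$ gives
$$\mathrm{TV}\big(Va+R,\ \lceil Ta\rceil+R\big)\le\frac M{2\rho+1}.$$
Taking logarithms shows that $\mathrm{TV}(Ta,Ta')\le(\ln M)/\Gamma$. Rounding and adding $R$ cannot increase this distance. The triangle inequality proves the first claim.

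With $\eta=1/\ln M$, choose $\Gamma=(\ln M)/((1-\eta)\epsilon)$ and $\rho=\lceil M/(\eta\epsilon)\rceil$. This proves the upper bound on $B_{\rm aff}$.

Conversely, let $(V,R)$ be any $\epsilon$-hiding mask, with $M\ge4$. Put $\xi=\ln(V+R)$ and $c=\ln((M-1)/2)$. Since $|R|<V$, we have $0\le\xi<\ln2V$ and $\ln(MV+R)>\xi+c$. For every $t$,
$$\mathbb P(t\le\xi<t+c)\le\mathbb P\big(\ln(MV+R)\ge t+c\big)-\mathbb P(\xi\ge t+c)\le\epsilon.$$
Lemma 3(a) applied to $\lfloor\xi/c\rfloor$ gives $\mathbb E\ln V\ge c(1/\epsilon-1)/2-\ln2$. ∎

**Remark 3.** The impossibility bounds in Theorems 4 and 5 also hold for nonzero weights of random sign, since the neighbor can form $|Y|$. Our results concern the neighbor that holds the key. They do not contradict the eavesdropper theorem of Zhou et al. (2026), or their observation that random stepsizes leave the exact gradient undetermined.

**Remark 4.** Theorem 6 is a guarantee for one message. Signs remain visible and leakage accumulates over messages, so we do not claim that Algorithm 1 hides an entire trajectory. The mask also adds noise: $\mathbb EV^2/(\mathbb EV)^2$ is about $\Gamma/2$ for large $\Gamma$.

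## 4. Numerical Examples

We evaluate the nonasymptotic bounds for $M=2^{16}$ and a 2048-bit Paillier modulus. The figures come from the theorems and involve no simulation.

*Fixed weight.* The bound (5) is below $10^{-6}$ at $s=25$. If the distances $u_t$ average $1/4$, this takes 100 scalar messages, which is one iteration when $d=100$.

*Fresh pure weight.* The inequality $\vartheta(x)>x(1-1/\ln x)$ for $x\ge41$ (Rosser and Schoenfeld, 1962) gives $\vartheta(M)>59600$. A weight that fits the modulus has length below $1420$ nats. By (10), whatever its law, some two consecutive differences produce messages at total variation distance above $0.95$. Reaching $\epsilon=0.01$ requires a weight of more than $4.2$ million bits on average.

*Algorithm 1.* Take $\rho=2^{36}$ and $\Gamma=1990\ln2$. Then $|Y|<2^{2043}$ whenever $|D|\le M$, so there is no overflow. Theorem 6 gives $\epsilon<0.0081$. The noise factor in Remark 4 is about $690$.

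## 5. Conclusions

We determined the privacy that a secret integer weight can provide in Paillier-based distributed optimization. A reused weight is recovered exactly. A fresh weight of polynomial length hides a vanishing fraction of the state difference, and worst-case hiding needs length $(8/9+o(1))M/\epsilon$. A sign-preserving offset lowers the optimal length to $(1/2+o(1))(\ln M)/\epsilon$. The attenuation factor allows this offset to be used with almost sure convergence under the same stepsize conditions.
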